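# Prior-free Revenue for Budgeted Agents by Resale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devanur, Ha, and Hartline (2013) gave a prior-free auction for agents with a common, public budget in symmetric, convex, downward-closed environments. Its revenue is a 10.0-approximation to the envy-free benchmark in which the highest value is lowered to the second highest. We give a short, elementary proof of this guarantee, in the same model and with ratio 7, by changing the profit extractor. The new extractor computes an optimal envy-free outcome for a sample and resells its priced lotteries, one copy of each, to the other agents in turn. A counting argument bounds the unsold stock. The proof uses no clinching auction and no payment formula. A small modification gives ratio 5.5, with or without a budget.

## 1 Introduction

A prior-free auction must learn what to charge from the bids themselves. The usual approach sets aside a random sample of the agents, computes the revenue available from the sample, and tries to collect as much from the remaining agents, the *market*. A mechanism for the last step is called a *profit extractor*. It must respect incentives, feasibility, and the agents' budgets.

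The main revenue theorem of Devanur et al. (2013, Theorem 5.1) uses the clinching auction as its extractor. The proof starts from Pareto optimality of that auction and derives a structure theorem for its outcome. It then compares formulas for minimum and maximum envy-free payments. Finally, it uses a generating function to control the last rank at which the market fails to stay one agent ahead of the sample.

These steps can be avoided. An envy-free outcome for the sample is a list of *lotteries*, each a probability of service with a price. Put one copy of each on sale and let the market agents choose in turn. Incentives hold because everyone chooses from posted offers. Budgets hold because the prices are unchanged. Feasibility holds because the lotteries have only changed hands. As for revenue, while a lottery remains on sale, no agent who outranks its original owner takes a lower lottery or leaves with nothing. So little goes unsold unless sampled agents outnumber market agents in some prefix of the ranking.

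**Summary of Results.** Throughout, the budget is common, public, and possibly infinite, and the environment is symmetric, convex, and downward closed. The revenue benchmark is the optimal envy-free revenue after the highest value is lowered to the second highest.

- Biased sampling with resale, mixed with a Vickrey-style auction, is a 7-approximation (Theorem 3.1). For every sampling probability below $1/2$, our bound is smaller than that of Devanur et al. The same proof also covers their separate 7.5 guarantee without budgets.
- Serving the highest bidder when she is sampled improves the ratio to 5.5 (Theorem A.1).
- For completeness, Appendix B rederives two statements of Devanur et al. that are specific to clinching: the 10.0 bound for their own auction, and the tight welfare ratio of 2 in position environments.

**Related Work.** Pricing the market from a random sample is due to Goldberg et al. (2001), and combining sampling with profit extraction is due to Fiat et al. (2002). Hartline and Yan (2011) introduced the envy-free benchmark. Ha and Hartline (2012b) used a biased coin, a ruin bound, and the fact that an envy-free outcome remains envy free on a sample. Devanur et al. added budgets and the mixture with the pseudo-Vickrey auction. We keep this outline. Our contribution is the extractor and its analysis.

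Without budgets, the simplest analysis and best ratio we know of, 6.51, are those of Chen et al. (2014). Their proof invokes the profit extractor of Ha and Hartline (2012a) and threshold payments for monotone allocation rules. It does not treat budgets.

Letting agents choose in turn is the classical serial dictatorship. The closest precedent for our counting argument is the *rehearsal algorithm* of Azar et al. (2014) for prophet inequalities. It turns sample values into thresholds for single-use slots and measures its loss by the height of a random walk. Here the slots are priced lotteries, and envy freedom makes the buyers' own choices fill them.

**Organization.** Section 2 fixes the model. Section 3 contains the entire proof of the main theorem and relies on no outside result. Appendix A improves the constant, and Appendix B treats the clinching auction.

## 2 Preliminaries

**Incentives.** There are $n\ge2$ agents with private values $v_i\ge0$ and a public budget $B\in(0,\infty]$. A lottery $(x,p)$ provides service with probability $x$ for a payment $p$. Its utility to agent $i$ is $v_ix-p$ if $p\le B$, and $-\infty$ otherwise.

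A mechanism is *incentive compatible* (IC) if truthful bidding always maximizes utility. It is *individually rational* (IR) if truthful bidding gives non-negative utility, and *budget respecting* (BR) if no payment exceeds $B$. Our mechanisms assign lotteries, and they have these properties for every realization of the sampling and mixing coins.

We rank agents by value, breaking ties by a fixed order of their names. We number them by rank, so $v_1\ge\dots\ge v_n$, and write $[j]=\{1,\dots,j\}$.

**Feasibility.** The vector of service probabilities must lie in a non-empty closed set $\mathcal X\subseteq[0,1]^n$. This set is convex, *symmetric* (closed under permuting coordinates), and *downward closed* (closed under zeroing a coordinate). Hence lowering a coordinate also preserves feasibility. Let
$$w=\max_{\mathbf x\in\mathcal X}x_1,\qquad V=\min\{B,\,wv_2\}.$$
Under IR and BR, an agent with value at most $v_2$ pays at most $V$.

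**Envy-free Benchmarks.** An *envy-free outcome* for a set $S$ of agents gives each $j\in S$ a lottery $(x_j,p_j)$ with $0\le p_j\le B$. The allocation, extended by zeros outside $S$, must be feasible, and
$$v_jx_j-p_j\ \ge\ \max\{0,\ v_jx_k-p_k\}\qquad\text{for all }j,k\in S.$$
Let $\mathrm{EFO}(S)$ be the maximum revenue of such an outcome. The benchmark $\mathrm{EFO}^{(2)}$ is this maximum for all $n$ agents with values $(v_2,v_2,v_3,\dots,v_n)$. A mechanism is a *$\beta$-approximation* if its expected revenue is at least $\mathrm{EFO}^{(2)}/\beta$ on every valuation profile.

Adding the constraints between $j$ and $k$ gives $(v_j-v_k)(x_j-x_k)\ge0$, and agents with equal values can exchange lotteries without creating envy. We may therefore always assume $x_j\ge x_k$ for $j<k$. Raising $v_j$ in the constraint above then preserves it:
$$zx_j-p_j\ \ge\ \max\{0,\ zx_k-p_k\}\qquad\text{for }j\le k\text{ in }S\text{ and }z\ge v_j. \tag{1}$$

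## 3 Revenue approximation by resale

We first describe the extractor for a fixed partition of the agents into a sample $S$ and a market $M$.

**Definition 3.1 (Resale).** The *resale profit extractor* has two steps.

1. Using only the bids of $S$, compute an optimal envy-free outcome for $S$. Stock one copy of lottery $j$, namely $(x_j,p_j)$, for each $j\in S$. The sampled agents receive nothing and pay nothing.
2. Visit the market agents in an order that does not depend on the bids. Each buys the remaining lottery of highest utility according to her bid, if there is one of non-negative utility. Ties go to the smallest index $j$.

**Lemma 3.1.** *Resale is feasible, IC, IR, and BR.*

*Proof.* The final allocation comes from the sample's allocation by zeroing the unsold coordinates and permuting, so it is feasible. Every price is at most $B$. A sampled agent gets nothing whatever she bids. A market agent gets her best option from a set that she cannot influence and that includes not buying. ∎

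Let $Z_j=|S\cap[j]|-|M\cap[j]|$ be the sample's lead among the top $j$ agents. Let $D=\max\{0,Z_1,\dots,Z_n\}$ be its largest lead.

**Lemma 3.2.** *Resale leaves at most $D$ lotteries unsold.*

*Proof.* Suppose some lottery is unsold, and let $j$ be the largest index of such a lottery. It was available to every market agent $i<j$. By (1), such an agent likes it at least as much as not buying, and at least as much as any lottery $k>j$. By the tie rule, she therefore bought a lottery in $S\cap[j]$.

So at least $|M\cap[j]|$ of the lotteries in $S\cap[j]$ were sold. All unsold lotteries lie in $S\cap[j]$, so there are at most $Z_j\le D$ of them. ∎

A biased coin keeps the sample's lead small.

**Definition 3.2 (Biased Sampling Resale).** Fix $0<\sigma<1/2$. The auction $\mathrm{BSR}_\sigma$ puts each agent in $S$ independently with probability $\sigma$, puts the others in $M$, and runs resale.

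**Lemma 3.3.** *Let $r=\sigma/(1-\sigma)$.*

*(a) A walk that independently steps up by one with probability $\sigma$, and otherwise down by one, ever rises $m\ge0$ levels above its start with probability at most $r^m$.*

*(b) $\mathbf E[D\mid 1\in M]\le \dfrac{\sigma^2}{(1-\sigma)(1-2\sigma)}$.*

*Proof.* Part (a) is the standard ruin bound. It is trivial for $m=0$. For $m\ge1$ it follows by induction on the number of steps allowed, because $\sigma r^{m-1}+(1-\sigma)r^{m+1}=r^m$.

Given $1\in M$, the sequence $Z_1,Z_2,\dots$ is such a walk started at $-1$. Hence $D\ge k$ has probability at most $r^{k+1}$ for each $k\ge1$. These bounds sum to $r^2/(1-r)$, which is the quantity in (b). ∎

**Lemma 3.4.** *The event $1\in M$ contributes at least*
$$\sigma(1-\sigma)\big(\mathrm{EFO}^{(2)}-V\big)-\frac{\sigma^2}{1-2\sigma}\,V$$
*to the expected revenue of $\mathrm{BSR}_\sigma$.*

*Proof.* Condition on $1\in M$. Every sampled value is at most $v_2$, so every price is at most $V$. By Lemma 3.2, the revenue is at least $\mathrm{EFO}(S)-DV$.

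Fix an outcome attaining $\mathrm{EFO}^{(2)}$. In it agent 1 has value $v_2$, so agents $2,\dots,n$ together pay at least $\mathrm{EFO}^{(2)}-V$. Each of them is sampled with probability $\sigma$, and the outcome restricted to $S$ is envy free for $S$. Thus
$$\mathbf E[\mathrm{EFO}(S)\mid 1\in M]\ \ge\ \sigma\big(\mathrm{EFO}^{(2)}-V\big). \tag{2}$$
Subtract $V\cdot\mathbf E[D\mid 1\in M]$, apply Lemma 3.3(b), and multiply by $\Pr[1\in M]=1-\sigma$. ∎

The additive loss is a multiple of $V$, and a sale to the top agent recovers it.

**Definition 3.3 (Pseudo-Vickrey).** The *pseudo-Vickrey auction* serves only agent 1. It sells her service probability $\min\{w,B/v_2\}$ at $v_2$ per unit, where $B/0=\infty$.

This auction is feasible and BR, and its revenue is $V$. Each agent faces a single offer determined by the other bids, and her bid decides only whether she takes it. Truthful bidding takes the offer when it is profitable and declines it when it makes a loss. So the auction is also IC and IR.

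**Theorem 3.1.** *Consider any symmetric, convex, downward-closed environment with a common public budget $B\in(0,\infty]$. For $0<\sigma<1/2$, let $\alpha=\sigma(1-\sigma)+\sigma^2/(1-2\sigma)$. Run pseudo-Vickrey with probability $\alpha/(1+\alpha)$ and $\mathrm{BSR}_\sigma$ otherwise. This auction is feasible, IC, IR, and BR, and it approximates $\mathrm{EFO}^{(2)}$ with ratio*
$$1+\frac1{\sigma(1-\sigma)}+\frac{\sigma}{(1-\sigma)(1-2\sigma)}.$$
*For $\sigma=1/3$, pseudo-Vickrey is run with probability $5/14$ and the ratio is $7$.*

*Proof.* Both components are feasible, IC, IR, and BR, and the coins are independent of the bids. Revenue is never negative, so by Lemma 3.4 the auction $\mathrm{BSR}_\sigma$ earns at least $\sigma(1-\sigma)\,\mathrm{EFO}^{(2)}-\alpha V$. In the mixture the terms in $V$ cancel, leaving $\frac{\sigma(1-\sigma)}{1+\alpha}\,\mathrm{EFO}^{(2)}$. ∎

The ratio of Devanur et al. has the same first two terms, and its third term is $1/(1-2\sigma)^2$. Ours is smaller for every $\sigma$, since $\sigma/(1-\sigma)<1<1/(1-2\sigma)$.

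## A An improved revenue approximation

Lemma 3.4 counts no revenue when agent 1 is sampled. We can collect $V$ in that event if we also adjust one price. The fallback sale and the adjustment are adapted from the unbudgeted auction of Ha and Hartline (2012b).

**Definition A.1 (Resale with Fallback).** Sample with $\sigma=1/3$.

1. If $1\in S$, run pseudo-Vickrey on all agents.
2. If $1\in M$, run resale, with one change when $2\in S$. In that case, if agent 1 picks a lottery $(x,p)$, it leaves the stock as usual, but she receives probability $\min\{x,B/v_2\}$ at $v_2$ per unit instead.

**Lemma A.1.** *Resale with fallback is feasible, IC, IR, and BR.*

*Proof.* The change can only lower an allocation, and it charges at most $B$. For IC and IR, fix the partition, an agent $i$, and the other bids. Let $h$ be the highest-ranked other agent, and let $t$ be her bid.

- Suppose $i\in S$. She gets the pseudo-Vickrey offer if she outranks $h$, and nothing otherwise.
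- Suppose $i,h\in M$. Resale is run whatever $i$ bids, and the change does not apply to her. The stock at her turn does not depend on her bid.
- Suppose $i\in M$ and $h\in S$. She gets nothing unless she outranks $h$. With any bid that does, (1) shows that she picks the remaining lottery of smallest index, if one remains. She thus gets a quantity independent of her bid, at $t$ per unit.

In each case truthful bidding is optimal and gives non-negative utility. ∎

**Theorem A.1.** *In the setting of Theorem 3.1, run resale with fallback with probability $9/11$ and pseudo-Vickrey otherwise. This auction is feasible, IC, IR, and BR, and it is a $5.5$-approximation to $\mathrm{EFO}^{(2)}$.*

*Proof.* By Lemma A.1, only the revenue needs checking. When $1\in M$, every stocked lottery has $p\le\min\{B,v_2x\}$, so the change does not lower revenue. By Lemma 3.4, this event contributes at least $\frac29\mathrm{EFO}^{(2)}-\frac59V$. The event $1\in S$ contributes $\frac13V$. The mixture therefore earns at least
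$$\tfrac9{11}\cdot\tfrac29\big(\mathrm{EFO}^{(2)}-V\big)+\tfrac2{11}V=\tfrac2{11}\mathrm{EFO}^{(2)}.\qquad∎$$

## B Revenue and welfare of the clinching auction

The results of this appendix are due to Devanur et al., and nothing above depends on them. We derive them directly from the rules of the auction, without Pareto optimality or a closed form for its outcome.

A *position environment* has weights $1\ge w_1\ge\dots\ge w_n\ge0$. An allocation is feasible if every set of $k$ agents receives at most $W_k=w_1+\dots+w_k$ in total. Put $w_{n+1}=v_{n+1}=0$.

In the *clinching auction* (Goel et al., 2012), a unit price $t$ rises from zero. An active agent with remaining budget $b$ demands $b/t$ more units. She buys, at price $t$, the part of this demand that can still be met after the other active agents are given as much of their demands as is feasible. She leaves when the price reaches her bid. Tied agents leave one at a time, lowest rank first, with clinching in between. A bid determines only the price at which an agent stops buying, so the auction is IC and IR. It is BR by construction.

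**Lemma B.1.** *In a position environment with a common budget, there is an index $\kappa$ for which the clinching outcome satisfies the following.*

*(a) For every $k\ge\kappa$, the top $k$ agents receive $W_k$ in total.*

*(b) The agents $i<\kappa$, if any, pay $B$ and receive a common amount $c\ge\max\{W_\kappa/\kappa,\ B/v_\kappa\}$.*

*(c) Each agent $i\ge\kappa$ pays at least $\sum_{j\ge i}(w_j-w_{j+1})v_{j+1}$.*

*Proof.* By symmetry, all active agents have the same holding $a$ and remaining budget $b$. Let $c=a+b/t$. Buying at the current price leaves $c$ unchanged, so $c$ is continuous and non-increasing in $t$, starting from $\infty$. Also $c\ge B/t$, since all earlier prices were at most $t$.

Let *stage $k$* be the period when $k$ agents are active. We show by downward induction that each stage $k$, up to a final stage $\kappa$, begins with
$$a=w_{k+1},\qquad kc\ge W_k,\qquad\text{and each departed agent $i$ holding $w_i$.}$$
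This is true for $k=n$. In such a stage, the active agents face the position environment $(w_1,\dots,w_k)$. Any $k-1$ of them can together reach $\min\{(k-1)c,\ W_{k-1},\ W_k-a\}$. While $kc\ge W_k$, the remaining agent's demand covers the rest of $W_k$. Since $c$ does not increase, clinching maintains
$$a=\max\{w_k,\ W_k-(k-1)c\}.$$
One of three things happens first.

1. The quantity $kc$ reaches $W_k$. Then $a=c$, and all active budgets are spent. Set $\kappa=k$.
2. Agent $k$ leaves with $a>w_k$. Then $(k-1)c=W_k-a<W_{k-1}$. The other active agents can all be given $c$, so they clinch up to $c$ at once and spend their budgets. Set $\kappa=k$.
3. Agent $k$ leaves with $a=w_k$. Then $(k-1)c\ge W_{k-1}$, so stage $k-1$ begins as claimed. If $k=1$, set $\kappa=1$.

In each final case the top $\kappa$ agents hold $W_\kappa$, the price is at most $v_\kappa$, and $\kappa c\ge W_\kappa$. This gives (a) and (b). At the start of each stage $j\ge\kappa$, every active agent buys at least $w_j-w_{j+1}$ at price $v_{j+1}$. This gives (c). ∎

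The auction $\mathrm{BSPE}_\sigma$ of Devanur et al. samples as in Definition 3.2. It then runs clinching on the market, using the sample's optimal envy-free allocation as position weights. The result is dominated by an average of permutations of these weights, so it is feasible. Their version of pseudo-Vickrey is clinching with weights $(w,0,\dots,0)$, which earns at least $V$ by Lemma B.1.

**Theorem B.1** (Devanur et al., Theorem 5.1). *In the setting of Theorem 3.1, let $q=\sigma(1-\sigma)\big(1+(1-2\sigma)^{-2}\big)$. Run either version of pseudo-Vickrey with probability $q/(1+q)$ and $\mathrm{BSPE}_\sigma$ otherwise. This auction approximates $\mathrm{EFO}^{(2)}$ with ratio*
$$1+\frac1{\sigma(1-\sigma)}+\frac1{(1-2\sigma)^2},$$
*which is approximately $10.0$ at $\sigma=0.211$.*

*Proof.* Condition on $1\in M$. Let $s_j$ and $m_j$ be the $j$th highest values in the sample and the market. Let $(w_j,\pi_j)$ be the lottery of the $j$th highest sampled agent. Pad all these lists with zeros. Let $\eta$ be the largest $j$ with $m_{j+1}<s_j$, or $0$ if there is none.

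Envy freedom gives $\pi_j-\pi_{j+1}\le(w_j-w_{j+1})s_j$. By Lemma B.1, for $i>\eta$ the $i$th market agent pays at least
$$\min\Big\{B,\ \sum_{j\ge i}(w_j-w_{j+1})s_j\Big\}\ \ge\ \pi_i.$$
So the revenue is at least $\mathrm{EFO}(S)-\eta V$.

Consider the walk $Y_j=Z_j+1$, which starts at $Y_1=0$. If $\eta>0$, at most $\eta$ market agents outrank the $\eta$th sampled agent, so the walk is positive just after its $\eta$th up-step. Hence $\eta$ is at most the number of up-steps after which the walk is positive, immediately or later.

We count these using Lemma 3.3(a). The walk returns to its current level with probability at most $\sigma+(1-\sigma)r=2\sigma$. Its expected number of visits to level $y$ is therefore at most $r^{\max\{y,0\}}/(1-2\sigma)$. A visit is followed by a counted up-step with probability at most $\sigma r^{\max\{-y,0\}}$. Thus
$$\mathbf E[\eta\mid1\in M]\ \le\ \frac{\sigma}{1-2\sigma}\sum_{y\in\mathbb Z}r^{|y|}=\frac{\sigma}{(1-2\sigma)^2}.$$
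Together with (2), this shows that $\mathrm{BSPE}_\sigma$ earns at least $\sigma(1-\sigma)\,\mathrm{EFO}^{(2)}-qV$. Mixing cancels the last term, as in Theorem 3.1. ∎

The welfare bound also follows from Lemma B.1. We use the key inequality of Devanur et al. and compare prefix sums as in Ha (2026), who obtains the better ratio $e/(e-1)$ with a different auction.

**Theorem B.2** (Devanur et al., Theorem 4.3). *In a position environment with a common budget, the welfare $\sum_i v_ix_i$ of the clinching auction is at least half that of every envy-free outcome. The factor is tight even for a single item.*

*Proof.* Let $y_1\ge\dots\ge y_n$ be the allocation of an envy-free outcome. If $\kappa>1$, then because agent $\kappa$ does not envy agent 1,
$$y_1\ \le\ y_\kappa+B/v_\kappa\ \le\ W_\kappa/\kappa+B/v_\kappa\ \le\ 2c.$$
Hence $\sum_{i\le k}y_i\le2\sum_{i\le k}x_i$ for $k<\kappa$. The same holds for $k\ge\kappa$ by Lemma B.1(a). Multiplying by $v_k-v_{k+1}$ and summing over $k$ proves the bound.

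For tightness we use essentially their example. Take one item, $B=1$, one agent of value $H>N$, and $N\ge2$ agents of value $N$. Nothing is clinched below price $N$. At that price one agent leaves, and the others each get $1/N$.

It is envy free to sell probability $2/(N+1)$ to the top agent for a payment of 1, and to give each other agent $2/(N+1)-1/N$ for free. As $H\to\infty$, the ratio of the two welfares tends to $2N/(N+1)$, which approaches 2 as $N$ grows. ∎
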